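\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,lmodern}
\usepackage[a4paper,left=3cm,right=3cm,top=2cm,bottom=4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\PP}{P}

\begin{document}

\title{Strong convergence of a Krasnosel'ski\v{\i}-Mann-type algorithm for slowly varying families of nonexpansive operators in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \textbf{Abstract.} In this article, we study the Tikhonov regularized Krasnosel'ski\v{\i}-Mann algorithm for a sequence $(T_n)_{n\ge0}$ of nonexpansive operators on a Hilbert space. Under an asymptotic condition, Bo\c{t} and Meier proved that it converges strongly to the common fixed point of least norm if the differences of consecutive operators and parameters are summable. We show that summability can be dropped: it is enough that $T_{n+1}-T_n$ tends to zero uniformly on bounded sets, at any speed and even only on average. The operators need not be averaged, the relaxation parameters may vary freely between a positive constant and one, and the regularization parameters are subject to a condition on short exponential sums. We prove that the hypotheses on the operators and on the regularization parameters are sharp. The main theorem also covers families without a common fixed point. We apply it to forward-backward and Douglas-Rachford algorithms with variable step sizes.

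\section{Introduction}

Throughout, $\HH$ is a real Hilbert space and $T_n:\HH\to\HH$, for $n\ge0$, are nonexpansive operators. In order to approximate the element of least norm of $S:=\bigcap_{n\ge0}\Fix T_n$, Bo\c{t} and Meier \cite{BM} extended an algorithm from \cite{BCM} to the iterative scheme
\begin{align}\label{alg}
x_{n+1}=\beta_nx_n+\lambda_n\big(T_n(\beta_nx_n)-\beta_nx_n\big)\quad\forall n\ge0,
\end{align}
whose Tikhonov regularization sequence satisfies
\begin{align}\label{beta}
0<\beta_n\le1\quad\forall n\ge0,\qquad \lim_{n\to+\infty}\beta_n=1,\qquad \sum_{n\ge0}(1-\beta_n)=+\infty.
\end{align}
For $\lambda_n\equiv1$ the points $\beta_nx_n$ follow Halpern's iteration \cite{H,W} with anchor $0$ (see \cite{CKL}). According to \cite[Theorem 1]{BM}, the iterates converge strongly if $S\neq\emptyset$, $0<\inf_m\lambda_m\le\lambda_n\le1$, the three series
\begin{align}\label{sums}
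\sum_{n\ge0}|\beta_{n+1}-\beta_n|,\qquad\sum_{n\ge0}|\lambda_{n+1}-\lambda_n|,\qquad\sum_{n\ge0}\|T_{n+1}(\beta_nx_n)-T_n(\beta_nx_n)\|
\end{align}
converge, and the asymptotic condition of Maing\'e \cite{Ma},
\begin{align}\label{Z}
n_0<n_1<\dots,\quad z_k\rightharpoonup z,\quad z_k-T_{n_k}z_k\to0\qquad\Longrightarrow\qquad z\in S,
\end{align}
holds at least for $z_k=x_{n_k}$.

When $\limsup_n\lambda_n<1$, the operators $(1-\lambda_n)\Id+\lambda_nT_n$ are uniformly averaged, and it is known that \eqref{sums} is then superfluous (\cite{Su,AK}). The situation is different when $\lambda_n$ may approach or equal $1$. The basic theorem for Halpern's iteration with a sequence of operators, due to Aoyama, Kimura, Takahashi and Toyoda \cite{AKTT}, assumes that the numbers
\[
\delta_n(r):=\sup_{\|z\|\le r}\|T_{n+1}z-T_nz\|
\]
are summable for every $r>0$. Differences of order $o(1-\beta_n)$ are admitted in \cite{Cha}. The quantitative extensions of \cite{BM} to geodesic spaces by Cheval \cite{Ch1,Ch2} keep all three series in \eqref{sums}. Apart from families with a special structure, such as periodic or uniformly asymptotically regular ones, all results known to us in this regime prescribe a speed at which consecutive operators approach each other.

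In this article we prove that no speed is needed. Under \eqref{Z} it suffices that $\delta_n(r)\to0$; for $\beta_n=1-\frac1{n+2}$ it even suffices that the Ces\`aro means of $\delta_n(r)$ tend to zero (Corollary \ref{cor}). The second series in \eqref{sums} is dropped, and the first is replaced by a weaker Fourier condition. These statements follow from Theorem \ref{main}, which gives necessary and sufficient conditions for convergence, contains the convergence statement of \cite[Theorem 1]{BM}, and allows the fixed points to move. In Section \ref{sec3} we apply it to splitting methods. In particular, we obtain a strongly convergent Douglas-Rachford algorithm with variable step sizes, a case left open in \cite[Remark 2(iii)]{BM}. In Section \ref{sec4} we show that the conditions of Corollary \ref{cor} on $\delta_n(r)$, on $(\beta_n)_{n\ge0}$ and on the approximate fixed points cannot be weakened.

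The usual proofs first derive $x_n-T_nx_n\to0$ and only then invoke \eqref{Z}. Under slow variation alone this first step is false (Remark \ref{rem2}). We show instead that weighted means of consecutive iterates are approximate fixed points most of the time. This idea comes from Baillon's nonlinear ergodic theorem \cite{Ba}. Averaging, in the form of Banach limits, was applied to Halpern's iteration by Shioji and Takahashi \cite{ST}.

\section{A strongly convergent algorithm for slowly varying operators}\label{sec2}

We write $\PP_C$ for the projection onto a nonempty closed convex set $C$, so that $\bar x=\PP_C(0)$ satisfies $\langle\bar x,z-\bar x\rangle\ge0$ for all $z\in C$. If $T$ is nonexpansive, then $\Fix T$ is closed and convex, and $z_k\rightharpoonup z$, $z_k-Tz_k\to0$ imply $z\in\Fix T$ (the demiclosedness principle, see \cite{BC}). Indices $n_k$ are always strictly increasing, and terms with a negative index are read as zero.

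Let $(\beta_n)_{n\ge0}$ satisfy \eqref{beta} and put $\theta_n:=1-\beta_n$. For a real sequence $(c_n)_{n\ge0}$ we define
\[
\M_N[c_n]:=\sum_{n=0}^Nc_n\prod_{j=n+1}^N\beta_j,\qquad \M[c_n]:=\limsup_{N\to+\infty}\M_N[c_n].
\]
The running index inside the brackets is always $n$. The functional $\M$ is monotone and sublinear, and $c_N\le\M_N[c_n]$ for nonnegative sequences. We call a bounded nonnegative sequence $(\eta_n)_{n\ge0}$ \emph{negligible} if
\[
\M[\theta_{n+j}\eta_n]=0\quad\forall j\in\mathbb Z.
\]
For $\theta_n=\frac1{n+2}$ one has $\M_N[\theta_n\eta_n]=\frac1{N+2}\sum_{n=0}^N\eta_n$, so in this case the definition says that the Ces\`aro means tend to zero. Parts (a) and (b) of the first lemma are a form of \cite[Lemma 2.5]{X}.

\begin{lemma}\label{lemM}
(a) $\M_N[\theta_n]\to1$. If $\sum_n|c_n|<+\infty$ or $c_n=o(\theta_n)$, then $\M_N[c_n]\to0$. In particular, $\M$ does not depend on finitely many terms.\\
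(b) If $a_{n+1}\le\beta_na_n+c_n$ for all $n$, then $a_{N+1}\le\M_N[c_n]+o(1)$. The same holds with equalities.\\
(c) If $c_n\to0$ and $j\in\mathbb Z$, then $\M_N[c_{n+j}]-\M_N[c_n]\to0$. Hence $\M\big[\sum_{j=0}^{L-1}c_{n+j}\big]=L\,\M[c_n]$ for all $L\ge1$.\\
(d) A nonnegative sequence $(\eta_n)_{n\ge0}$ is negligible if $\eta_n\to0$ or $\M[\eta_n]<+\infty$. Sums, positive multiples, shifts, square roots and nonnegative minorants of negligible sequences are negligible.
\end{lemma}

\begin{proof}
For fixed $n$, the weight $\prod_{j=n+1}^N\beta_j\in(0,1]$ tends to zero as $N\to+\infty$, and $\M_N[\theta_n]=1-\prod_{j=0}^N\beta_j$. This gives (a), and (b) follows by iteration. For (c) it is enough to take $j=1$ and to note that
\[
\M_N[c_{n+1}-c_n]=c_{N+1}-c_0\prod_{j=0}^N\beta_j-\M_N[\theta_nc_n]\to0.
\]
In particular $\M[\theta_{n+j}]=1$ for all $j$. Let $\varepsilon>0$. For large $n$, the product $\theta_{n+j}\eta_n$ is at most $\varepsilon\eta_n$, and it is at most $\varepsilon\theta_{n+j}$ if $\eta_n\to0$. This proves the first statement in (d). Shifts are covered by (c), square roots by $\sqrt{\eta_n}\le\varepsilon+\eta_n/\varepsilon$, and the other operations are immediate.
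\end{proof}

For $L\ge1$ and $n\ge0$ we set
\[
\Theta_L(n):=\sum_{j=0}^{L-1}\theta_{n+j},\qquad
\Phi_L(n):=\max_{\omega\in\mathbb R}\Big|(1-e^{\ii\omega})\sum_{j=0}^{L-1}\theta_{n+j}e^{\ii j\omega}\Big|.
\]
By Lemma \ref{lemM}, $\M_N[\Theta_L(n)]\to L$. Our hypothesis on the regularization sequence is
\begin{align}\label{F}
\lim_{L\to+\infty}\frac1L\,\M[\Phi_L(n)]=0.
\end{align}
It says that, on most long blocks, $(\theta_n)_{n\ge0}$ does not correlate with frequencies away from zero. It is analogous to the local Fourier uniformity studied in number theory \cite{MRT}. Since
\[
\Phi_L(n)\le\theta_n+\theta_{n+L-1}+\sum_{j=1}^{L-1}|\theta_{n+j}-\theta_{n+j-1}|,
\]
we have $\M[\Phi_L(n)]\le2$ whenever $|\beta_{n+1}-\beta_n|$ is summable or of order $o(\theta_n)$. Thus \eqref{F} holds in both classical cases.

Two more lemmas prepare the proof of the main result. The first shows that a bounded sequence which almost decreases is locally almost constant.

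\begin{lemma}\label{lemT}
Assume \eqref{beta} and \eqref{F}. Let $(f_n)_{n\ge0}$ be a bounded real sequence with $f_{n+1}\le f_n+\eta_n$ for all $n$, where $(\eta_n)_{n\ge0}$ is negligible. Then $(|f_{n+1}-f_n|)_{n\ge0}$ is negligible.
\end{lemma}

\begin{proof}
We first estimate $\mu_L(n):=\max_{0\le j<L}\theta_{n+j}$. Put $t_j:=\theta_{n+j}$ for $0\le j<L$ and $t_j:=0$ for all other integers $j$. The differences $t_j-t_{j-1}$ are the Fourier coefficients of the polynomial in the definition of $\Phi_L(n)$, so $|t_j-t_{j-1}|\le\Phi_L(n)$. Averaging the inequalities $t_j\le t_{j+i}+i\Phi_L(n)$ over $0\le i<m$ gives $\mu_L(n)\le\Theta_L(n)/m+m\Phi_L(n)$ for every $m\ge1$. By \eqref{F} it follows that
\begin{align}\label{mu}
\lim_{L\to+\infty}\frac1L\,\M[\mu_L(n)]=0.
\end{align}
Now let $g_n:=|f_{n+1}-f_n|$ and $j\in\mathbb Z$. As $g_n\le f_n-f_{n+1}+2\eta_n$, we have for large $n$
\[
\sum_{i=0}^{L-1}\theta_{n+j+i}\,g_{n+i}\le2\sup_m|f_m|\cdot\mu_L(n+j)+2\Theta_L(n+j)\sum_{i=0}^{L-1}\eta_{n+i}.
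\]
The functional $\M$ vanishes on the last term. By Lemma \ref{lemM}(c),
\[
L\,\M[\theta_{n+j}g_n]\le2\sup_m|f_m|\cdot\M[\mu_L(n)],
\]
and \eqref{mu} completes the proof.
\end{proof}

The next lemma bounds the residual of a weighted mean of an almost stationary orbit. Its first half is the variance computation familiar from nonlinear ergodic theory. Its second half uses the Carath\'eodory-Toeplitz theorem (see \cite{GS}): if a Toeplitz matrix $(t_{i-j})_{i,j=0}^L$ is positive semidefinite, then $t_d=\int e^{\ii d\omega}\,d\nu(\omega)$ for $|d|\le L$, with a finite nonnegative measure $\nu$.

\begin{lemma}\label{lemS}
Let $T:\HH\to\HH$ be nonexpansive, let $p,v_0,\dots,v_L\in\HH$ satisfy $\|v_j-p\|\le\rho$, and put $G_{i,j}:=\langle v_i-p,v_j-p\rangle$. Suppose that
\begin{align}\label{kappa}
\|v_{j+1}-Tv_j\|\le\kappa\quad\text{and}\quad|G_{i+1,j+1}-G_{i,j}|\le\kappa\qquad\text{for }0\le i,j<L.
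\end{align}
Let $w_0,\dots,w_{L-1}\ge0$ have sum $1$, and set
\[
z:=\sum_jw_jv_j,\qquad\varphi:=\max_{\omega\in\mathbb R}\Big|(1-e^{\ii\omega})\sum_jw_je^{\ii j\omega}\Big|.
\]
Then
\[
\|z-Tz\|\le\rho\varphi+2\sqrt{L(L+1)\kappa}+\sqrt{(2+4\rho)\kappa+\kappa^2}.
\]
\end{lemma}

\begin{proof}
Put $z':=\sum_jw_jv_{j+1}$, $s:=\sum_jw_j\|v_j-z\|^2$ and $s':=\sum_jw_j\|v_{j+1}-z'\|^2$. We have $s=\sum_jw_jG_{j,j}-\sum_{i,j}w_iw_jG_{i,j}$, and the same formula with shifted entries of $G$ gives $s'$. Hence $|s-s'|\le2\kappa$. Moreover,
\[
\|z'-Tz\|^2+s'=\sum_jw_j\|v_{j+1}-Tz\|^2\le\sum_jw_j(\|v_j-z\|+\kappa)^2\le s+4\rho\kappa+\kappa^2,
\]
so $\|z'-Tz\|^2\le(2+4\rho)\kappa+\kappa^2$.

It remains to estimate $z-z'=\sum_{j=0}^Lc_j(v_j-p)$, where $c_j:=w_j-w_{j-1}$ and $w_{-1}=w_L=0$. The entries of the Toeplitz matrix $\Gamma:=(G_{0,|i-j|})_{i,j=0}^L$ differ from those of $G$ by at most $L\kappa$. With $\sigma:=L(L+1)\kappa$ we therefore have $0\preceq G\preceq\Gamma+\sigma I$. Let $\nu$ be a measure representing $\Gamma+\sigma I$. Its mass is $G_{0,0}+\sigma\le\rho^2+\sigma$, hence
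\[
\|z-z'\|^2=c^\top Gc\le\int\Big|\sum_{j=0}^Lc_je^{\ii j\omega}\Big|^2d\nu(\omega)\le(\rho^2+\sigma)\varphi^2.
\]
Since $\varphi\le2$, this yields $\|z-z'\|\le\rho\varphi+2\sqrt\sigma$.
\end{proof}

We can now state the main result. When $S\ne\emptyset$, the case of interest is $p_n\equiv\PP_S(0)$.

\begin{theorem}\label{main}
Let $T_n:\HH\to\HH$, for $n\ge0$, be nonexpansive, let $(x_n)_{n\ge0}$ be generated by \eqref{alg} from any $x_0\in\HH$, and put $y_n:=\beta_nx_n$. Assume that\\[3pt]
(i) $(\beta_n)_{n\ge0}$ satisfies \eqref{beta} and \eqref{F};\\
(ii) $0<\lambda_n\le1$ for all $n\ge0$ and $\liminf_{n\to+\infty}\lambda_n>0$.\\[3pt]
Let $(p_n)_{n\ge0}$ be a bounded sequence with $p_n\in\Fix T_n$ and $\M[\|p_{n+1}-p_n\|]=0$. Then
\[
\|x_n-p_n\|\to0\text{ as }n\to+\infty
\]
if and only if the following two conditions hold:\\[3pt]
(iii) for every $d\ge1$, the sequence $(\|T_{n+d}y_n-T_ny_n\|)_{n\ge0}$ is negligible;\\
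(iv) there are integers $0\le\ell_n\le n$ with $\ell_n\to+\infty$ such that the convex hulls $K_n:=\operatorname{conv}\{y_{n-\ell_n},\dots,y_n\}$ have the property
\[
z_k\in K_{n_k},\quad z_k-T_{n_k}z_k\to0\qquad\Longrightarrow\qquad\liminf_{k\to+\infty}\langle p_{n_k},z_k-p_{n_k}\rangle\ge0.
\]
\end{theorem}

\begin{proof}
Put $\epsilon_n:=\|p_{n+1}-p_n\|$. From $\M[\epsilon_n]=0$ we get $\epsilon_n\to0$.

Suppose that $x_n-p_n\to0$. Then $\|T_{n+d}y_n-p_{n+d}\|\le\|y_n-p_{n+d}\|\to0$ for every $d\ge0$, which gives (iii). If $\ell_n$ tends to infinity slowly enough, then $\max_{z\in K_n}\|z-p_n\|\to0$, which gives (iv).

From now on we assume (iii) and (iv). We begin with boundedness. Since
\[
\|x_{n+1}-p_{n+1}\|\le\|y_n-p_n\|+\epsilon_n\le\beta_n\|x_n-p_n\|+\theta_n\|p_n\|+\epsilon_n,
\]
the sequence $(x_n)_{n\ge0}$ is bounded by Lemma \ref{lemM}(a),(b). Thus $\rho:=\sup_{m,n}\|y_m-p_n\|$ is finite.

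Our second claim is that
\begin{align}\label{en}
e_n:=\|y_{n+1}-T_ny_n\|\quad\text{is negligible.}
\end{align}
Put $a_n:=\|x_n-p_n\|^2$, $b_n:=\langle-p_n,y_n-p_n\rangle$ and $r_n:=\|y_n-T_ny_n\|$. As $T_np_n=p_n$, we have
\[
\|x_{n+1}-p_n\|^2\le\|y_n-p_n\|^2-\lambda_n(1-\lambda_n)r_n^2.
\]
The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, applied to $u=\beta_n(x_n-p_n)$ and $v=-\theta_np_n$, gives $\|y_n-p_n\|^2\le\beta_na_n+2\theta_nb_n$. Hence there is a constant $C>0$ with
\begin{align}\label{energy}
a_{n+1}\le\beta_na_n+2\theta_nb_n-\lambda_n(1-\lambda_n)r_n^2+C\epsilon_n\quad\forall n\ge0.
\end{align}
Since $a_n\ge0$ and $(b_n)_{n\ge0}$ is bounded, Lemma \ref{lemM}(b) shows that $\M[\lambda_n(1-\lambda_n)r_n^2]<+\infty$. By (ii), also $\M[(1-\lambda_n)^2r_n^2]<+\infty$, so $(1-\lambda_n)r_n$ is negligible by Lemma \ref{lemM}(d). Now \eqref{en} follows from $e_n\le\theta_{n+1}\|x_{n+1}\|+(1-\lambda_n)r_n$.

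In the third step we show that the orbit is almost stationary. Put $f_n^{(0)}:=\|y_n-p_n\|$ and $f_n^{(d)}:=\|y_{n+d}-y_n\|$ for $d\ge1$. By nonexpansiveness,
\begin{align*}
f_{n+1}^{(0)}&\le f_n^{(0)}+e_n+\epsilon_n,\\
f_{n+1}^{(d)}&\le f_n^{(d)}+e_n+e_{n+d}+\|T_{n+d}y_n-T_ny_n\|\quad\forall d\ge1.
\end{align*}
By \eqref{en}, (iii) and Lemma \ref{lemT}, $|f_{n+1}^{(d)}-f_n^{(d)}|$ is negligible for each $d\ge0$.

Fix $L\ge1$, and let $\kappa_n$ be the least number for which \eqref{kappa} holds with $T=T_{n+L}$, $p=p_{n+L}$ and $v_j=y_{n+j}$. With these choices,
\begin{align*}
\|v_{j+1}-Tv_j\|&\le e_{n+j}+\|T_{n+L}y_{n+j}-T_{n+j}y_{n+j}\|,\\
2G_{i,j}&=\big(f^{(0)}_{n+i}\big)^2+\big(f^{(0)}_{n+j}\big)^2-\|y_{n+i}-y_{n+j}\|^2+o(1)\quad\text{as }n\to+\infty.
\end{align*}
Thus $\kappa_n$ is bounded by a finite sum of negligible sequences, and is itself negligible. Whenever $\Theta_L(n)>0$, define
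\[
\bar y_n:=\frac1{\Theta_L(n)}\sum_{j=0}^{L-1}\theta_{n+j}y_{n+j}.
\]
Lemma \ref{lemS} provides a negligible sequence $(\eta_n)_{n\ge0}$, depending on $L$, such that
\begin{align}\label{mean}
\Theta_L(n)\,\|\bar y_n-T_{n+L}\bar y_n\|\le\rho\,\Phi_L(n)+\Theta_L(n)\eta_n.
\end{align}

Finally, we prove that
\begin{align}\label{goal}
\M[\theta_nb_n]\le0.
\end{align}
Let $\varepsilon>0$. There is $\tau>0$ such that, for all large $n$, every $z\in K_n$ with $\|z-T_nz\|\le\tau$ satisfies $\langle-p_n,z-p_n\rangle\le\varepsilon$; otherwise we could select a sequence violating (iv). With $C_\varepsilon:=\rho\sup_n\|p_n\|/\tau$, we obtain for all large $n$
\[
\langle-p_n,z-p_n\rangle\le\varepsilon+C_\varepsilon\|z-T_nz\|\quad\forall z\in K_n.
\]
Note that $C_\varepsilon$ does not depend on $L$. For fixed $L$ and large $n$ we have $\bar y_n\in K_{n+L}$. Using $\epsilon_n\to0$ and \eqref{mean}, we get
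\begin{align*}
\sum_{j=0}^{L-1}\theta_{n+j}b_{n+j}&=\Theta_L(n)\big(\langle-p_{n+L},\bar y_n-p_{n+L}\rangle+o(1)\big)\\
&\le\Theta_L(n)\big(\varepsilon+C_\varepsilon\eta_n+o(1)\big)+C_\varepsilon\rho\,\Phi_L(n).
\end{align*}
The resulting inequality is trivially true when $\Theta_L(n)=0$. Applying $\M$ and Lemma \ref{lemM}(c) yields
\[
\M[\theta_nb_n]\le\varepsilon+C_\varepsilon\rho\,\frac1L\,\M[\Phi_L(n)].
\]
We let first $L\to+\infty$, using \eqref{F}, and then $\varepsilon\to0$. This proves \eqref{goal}. By \eqref{energy} and Lemma \ref{lemM}(b), $\limsup_na_n\le2\M[\theta_nb_n]+C\,\M[\epsilon_n]\le0$.
\end{proof}

\begin{remark}\upshape
(i) The hypotheses of \cite[Theorem 1]{BM} imply (i)--(iv) with $p_n\equiv\PP_S(0)$. We have already checked \eqref{F}. The first assertion of that theorem gives $x_n-T_nx_n\to0$, and hence $x_{n+1}-x_n\to0$. Consequently $T_{n+d}y_n-y_n\to0$ for all $d\ge0$, which gives (iii). Also $\max_{z\in K_n}\|z-x_n\|\to0$ if $\ell_n$ grows slowly enough, so (iv) follows from \eqref{Z} restricted to $z_k=x_{n_k}$.

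(ii) Condition \eqref{F} admits strongly oscillating sequences, such as $\theta_n=\frac{1+\cos(n^2)}{n+3}$. Indeed, as $\pi$ is irrational, van der Corput's inequality (see \cite{KN}) gives $s_L:=\sup_\omega|\sum_{j=0}^{L-1}e^{\ii(j^2+j\omega)}|=o(L)$. For fixed $L$ we have $n\Phi_L(n)\le2+2s_L+o(1)$ and $n\Theta_L(n)\ge L-s_L+o(1)$. Hence \eqref{beta} holds, and $\frac1L\M[\Phi_L(n)]\le\frac{2+2s_L}{L-s_L}\to0$.
\end{remark}

The hypotheses of the next result do not involve the iterates.

\begin{corollary}\label{cor}
Let $T_n:\HH\to\HH$, for $n\ge0$, be nonexpansive with $S\ne\emptyset$, and put $\bar x:=\PP_S(0)$. Assume (i) and (ii) of Theorem \ref{main}. Suppose that $(\delta_n(r))_{n\ge0}$ tends to zero, or is merely negligible, for every $r>0$. Suppose also that the family satisfies \eqref{Z}, or merely
\begin{align}\label{Zw}
z_k\rightharpoonup z,\quad z_k-T_{n_k}z_k\to0\qquad\Longrightarrow\qquad\langle\bar x,z-\bar x\rangle\ge0.
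\end{align}
Then the sequence generated by \eqref{alg} converges strongly to $\bar x$ for every $x_0\in\HH$.
\end{corollary}

\begin{proof}
Take $p_n\equiv\bar x$. The boundedness argument above did not use (iii) or (iv), so there is $r>0$ with $\|y_n\|\le r$ for all $n$. Then $\|T_{n+d}y_n-T_ny_n\|\le\sum_{j=0}^{d-1}\delta_{n+j}(r)$, which gives (iii). Condition (iv), with $\ell_n=n$, follows from \eqref{Zw} by passing to weakly convergent subsequences.
\end{proof}

\begin{remark}\label{rem2}\upshape
(i) The improvement over \cite{BM} is strict already for rotations of the real Hilbert space $\mathbb C$,
\begin{align}\label{rot}
T_nz:=1+e^{\ii\omega_n}(z-1).
\end{align}
Take $\omega_n=\pi+(-1)^n/\log(n+3)$, $\theta_n=\frac1{n+2}$ and $\lambda_n\equiv1$. Corollary \ref{cor} gives $x_n\to1$. On the other hand, $|y_n-1|+|y_{n-1}-1|\ge\theta_n$ for $n\ge1$, and $|T_{n+1}y_n-T_ny_n|\ge|y_n-1|/\log(n+4)$. So the last series in \eqref{sums} diverges for every starting point.

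(ii) Without an asymptotic condition, slow variation does not imply $x_n-T_nx_n\to0$. Consider \eqref{rot} with the same $\theta_n$ and $\lambda_n$. For $k=1,2,\dots$ in turn, keep $\omega_n=0$ until $n\ge k^2$ and $|x_n|\le1/k$, and then move $\omega_n$ to $\pi$ and back in $2k$ equal steps. Along the indices with $\omega_n=\pi$ we have $|x_n-1|\to1$, hence $|x_n-T_nx_n|\to2$.

(iii) Let $(U_i)_{i\ge0}$ be any nonexpansive operators with a common fixed point $p$. Put $T_n:=\sum_iw_{n,i}U_i$, with probability vectors $(w_{n,i})_{i\ge0}$ such that $\liminf_nw_{n,i}>0$ for each $i$. The inequality
\[
\sum_iw_{n,i}\|U_iz-T_nz\|^2\le\|z-p\|^2-\|T_nz-p\|^2
\]
and demiclosedness give $S=\bigcap_i\Fix U_i$ and \eqref{Z}. Thus Corollary \ref{cor} applies as soon as $\sum_i|w_{n+1,i}-w_{n,i}|\to0$. This construction is taken from \cite{AKTT}, where these numbers have to be summable.
\end{remark}

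\section{Strongly convergent splitting algorithms with variable step sizes}\label{sec3}

We now turn to the inclusion $0\in Ax+Bx$, where $A$ and $B$ are maximally monotone operators on $\HH$ and the solution set $\zer(A+B)$ is nonempty. The resolvent $J_A:=(\Id+A)^{-1}$ and the reflected resolvent $R_A:=2J_A-\Id$ are nonexpansive.

Suppose first that $B$ is $\beta$-cocoercive for some $\beta>0$, that is, single-valued with $\langle x-y,Bx-By\rangle\ge\beta\|Bx-By\|^2$ for all $x,y\in\HH$. For $0<\gamma<2\beta$, the operator $F_\gamma:=J_{\gamma A}(\Id-\gamma B)$ has fixed point set $\zer(A+B)$ and is $\frac{2\beta}{4\beta-\gamma}$-averaged (\cite[Proposition 26.1]{BC}). The latter means that $\Id+\frac{4\beta-\gamma}{2\beta}(F_\gamma-\Id)$ is nonexpansive. By \cite[Lemma 3]{BM},
\begin{align}\label{res}
\|F_\gamma z-F_{\gamma'}z\|\le\Big|1-\frac{\gamma'}\gamma\Big|\,\|F_\gamma z-z\|\quad\forall z\in\HH\quad\forall\gamma,\gamma'>0.
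\end{align}
The following result removes the three bounded variation assumptions from \cite[Theorem 2]{BM} and keeps its full range of relaxation parameters.

\begin{theorem}\label{FB}
Let $A$ be maximally monotone and $B$ be $\beta$-cocoercive, with $\zer(A+B)\ne\emptyset$. Assume that\\[3pt]
(i) $(\beta_n)_{n\ge0}$ satisfies \eqref{beta} and \eqref{F};\\
(ii) $0<\lambda_n\le\frac{4\beta-\gamma_n}{2\beta}$ for all $n$, and $\inf_n\lambda_n>0$;\\
(iii) $0<\gamma_n<2\beta$ for all $n$, $\inf_n\gamma_n>0$, and $(|\gamma_{n+1}-\gamma_n|)_{n\ge0}$ is negligible.\\[3pt]
Then, for every $x_0\in\HH$, the iterates
\[
x_{n+1}=(1-\lambda_n)\beta_nx_n+\lambda_nF_{\gamma_n}(\beta_nx_n)\quad\forall n\ge0
\]
converge strongly to $\bar x:=\PP_{\zer(A+B)}(0)$.
\end{theorem}

\begin{proof}
This is \eqref{alg} for the nonexpansive operators $T_n:=\Id+\frac{4\beta-\gamma_n}{2\beta}(F_{\gamma_n}-\Id)$ and the relaxation parameters $\frac{2\beta\lambda_n}{4\beta-\gamma_n}\in[\lambda_n/2,1]$. From \eqref{res} and $\|F_{\gamma_n}z-z\|\le2\|z-\bar x\|$ we get $\delta_n(r)\le C_r|\gamma_{n+1}-\gamma_n|$ with constants $C_r$. By \eqref{res} again,
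\[
\|z-F_\beta z\|\le\big(1+|1-\beta/\gamma_n|\big)\|z-T_nz\|,
\]
so \eqref{Z} follows from the demiclosedness principle for $F_\beta$. Corollary \ref{cor} applies.
\end{proof}

Now let $B$ be only maximally monotone, and put $D_\gamma:=R_{\gamma A}R_{\gamma B}$ for $\gamma>0$. With $Z:=\{(z,w):w\in Bz,\ -w\in Az\}$, the definition of the resolvent gives the well-known relations
\[
\Fix D_\gamma=\{z+\gamma w:(z,w)\in Z\},\qquad J_{\gamma B}(z+\gamma w)=z\in\zer(A+B)\quad\forall(z,w)\in Z.
\]
The fixed points therefore move with $\gamma$. In \cite{LT,ABDT} this is compensated by modifying the iteration, and weak convergence is obtained. We leave the operators unchanged and follow the point $p(\gamma):=\PP_{\Fix D_\gamma}(0)$.

\begin{lemma}\label{lemDR}
On each compact interval $I\subseteq(0,+\infty)$ the map $\gamma\mapsto p(\gamma)$ is Lipschitz continuous. So is $\gamma\mapsto D_\gamma x$, uniformly for $x$ in bounded sets.
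\end{lemma}

\begin{proof}
The monotonicity of $A$ and $B$ gives $\langle z-z',w-w'\rangle=0$ for all $(z,w),(z',w')\in Z$. Write $p(\gamma)=z_\gamma+\gamma w_\gamma$ with $(z_\gamma,w_\gamma)\in Z$, and fix $(z^*,w^*)\in Z$. Then $\|p(\gamma)\|\le\|z^*+\gamma w^*\|$ and $\gamma\|w_\gamma-w^*\|\le\|p(\gamma)-z^*-\gamma w^*\|$, so $p(\gamma)$ and $w_\gamma$ are bounded on $I$.

For $\gamma,\gamma'\in I$ put $b:=w_{\gamma'}-w_\gamma$ and $h:=z_{\gamma'}-z_\gamma+\gamma'b$. Then
\[
\gamma'\|b\|\le\|h\|,\qquad p(\gamma')-p(\gamma)=h+(\gamma'-\gamma)w_\gamma.
\]
Testing the two projection inequalities with $z_\gamma+\gamma'w_\gamma$ and $z_{\gamma'}+\gamma w_{\gamma'}$ yields $\langle p(\gamma'),h\rangle\le0\le\langle p(\gamma),h+(\gamma-\gamma')b\rangle$. Hence
\[
\|h\|^2\le|\gamma-\gamma'|\big(\|p(\gamma)\|/\gamma'+\|w_\gamma\|\big)\|h\|,
\]
which proves the first statement.

Inequality \eqref{res}, with the cocoercive operator equal to zero, applies to $J_{\gamma A}$ and to $J_{\gamma B}$. It shows first that these resolvents are bounded, and then that they are Lipschitz continuous in $\gamma\in I$, uniformly on bounded sets. The second statement follows by composition.
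\end{proof}

\begin{theorem}\label{DR}
Let $A$ and $B$ be maximally monotone with $\zer(A+B)\ne\emptyset$, and assume (i) and (ii) of Theorem \ref{main}. Let $(\gamma_n)_{n\ge0}$ lie in a compact interval of $(0,+\infty)$ and satisfy $\M[|\gamma_{n+1}-\gamma_n|]=0$, which holds if these differences are summable or of order $o(1-\beta_n)$. For $x_0\in\HH$ define
\[
(\forall n\ge0)\ \left\{\begin{array}{l}
u_n=J_{\gamma_nB}(\beta_nx_n)\\
v_n=J_{\gamma_nA}(2u_n-\beta_nx_n)\\
x_{n+1}=\beta_nx_n+2\lambda_n(v_n-u_n).
\end{array}\right.
\]
Then $x_n-p(\gamma_n)\to0$, and the distance from $u_n$ to $\zer(A+B)$ tends to zero. If $\gamma_n\to\gamma$, then $x_n\to p(\gamma)$ and $u_n\to J_{\gamma B}(p(\gamma))\in\zer(A+B)$.
\end{theorem}

\begin{proof}
The scheme is \eqref{alg} with $T_n:=D_{\gamma_n}$. By Lemma \ref{lemDR}, the points $p_n:=p(\gamma_n)$ are bounded and $\M[\|p_{n+1}-p_n\|]=0$, so the iterates are bounded. The same lemma gives $\delta_n(r)\to0$, hence condition (iii) of Theorem \ref{main}.

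To verify (iv), let $(z_k)_{k\ge0}$ be bounded with $z_k-T_{n_k}z_k\to0$. Every subsequence has a further subsequence along which $z_k\rightharpoonup z$ and $\gamma_{n_k}\to\gamma^*>0$. Along it, Lemma \ref{lemDR} gives $z_k-D_{\gamma^*}z_k\to0$, so $z\in\Fix D_{\gamma^*}$ and
\[
\langle p_{n_k},z_k-p_{n_k}\rangle\to\langle p(\gamma^*),z-p(\gamma^*)\rangle\ge0.
\]
Theorem \ref{main} now yields $x_n-p_n\to0$. The other assertions follow from $\|u_n-J_{\gamma_nB}p_n\|\le\|\beta_nx_n-p_n\|$ and the continuity of $\gamma\mapsto J_{\gamma B}(p(\gamma))$.
\end{proof}

\begin{remark}\upshape
It is asked in \cite[Remark 2(iii)]{BM} whether $(D_{\gamma_n})_{n\ge0}$ satisfies the asymptotic condition. In general it does not. For $\HH=\mathbb R$, $Ax=x-1$ and $Bx=x+1$ we have $\Fix D_\gamma=\{\gamma\}$. Thus $S=\emptyset$ for all nonconstant step sizes in Theorem \ref{DR}, although the iterates are bounded and $x_n-T_nx_n\to0$. This is the reason for admitting moving points in Theorem \ref{main}.
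\end{remark}

\section{Sharpness of the hypotheses}\label{sec4}

We prove a converse for each of three hypotheses of Corollary \ref{cor}. The first two converses use $\lambda_n\equiv1$. As recalled in the introduction, no such examples exist when $\limsup_n\lambda_n<1$. Under \eqref{Z}, a strong limit of the iterates must lie in $S$. In the first two examples $S$ is a single point, so it is enough to exclude convergence to that point.

\subsection{The variation of the operators}

\begin{proposition}
Assume \eqref{beta}, and let $(\delta_n)_{n\ge0}$ be bounded, nonnegative and not negligible. Then there are $p\in\ell^2$ and affine isometries $T_n$ of $\ell^2$ with $\Fix T_n=\{p\}$ which satisfy \eqref{Z} and
\[
\|T_{n+1}z-T_nz\|\le\delta_n\|z-p\|\quad\forall z\in\ell^2\quad\forall n\ge0,
\]
such that \eqref{alg} with $\lambda_n\equiv1$ converges strongly for no starting point.
\end{proposition}

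\begin{proof}
Choose $j\in\mathbb Z$ and $c\in(0,1)$ with $\M[\theta_{n+j}\delta_n]>c$, and put $E:=\{n:\delta_n\ge c\}$. By Lemma \ref{lemM}(c), $\M[\theta_n\mathbf 1_{E+j}(n)]>0$. Split the nonnegative elements of $E+j$ into residue classes modulo $|j|+2$, and split each class in two by taking every second element. By subadditivity, one of the resulting sets, $\Lambda=\{m_0<m_1<\dots\}$, satisfies $\M[\theta_n\mathbf 1_\Lambda(n)]>0$. Between $m_s$ and $m_{s+1}$ lies an element of $E+j$ at distance at least $|j|+2$ from both. Hence there is $t_s\in E$ with $m_s+2\le t_s\le m_{s+1}-2$. Put $t_{-1}:=-1$.

Let $u,e_0,e_1,\dots$ be an orthonormal basis, and let $V$ be the linear isometry with $Vu=-u$ and $Ve_n=e_{n+1}$. Let $Q_s$ rotate the plane spanned by $e_{m_s}$ and $u$ through the angle $c/4$, from $e_{m_s}$ towards $u$, and fix its orthogonal complement. With $p:=-u$, define for $t_{s-1}<n\le t_s$
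\[
U_n:=Q_sVQ_s^{-1},\qquad T_nz:=p+U_n(z-p),\qquad\xi_n:=Q_se_n.
\]
We have $\|U_n-V\|\le c/2$, and $U_{n+1}=U_n$ unless $n$ is one of the $t_s$. Therefore $\|U_{n+1}-U_n\|\le\delta_n$.

For every $v\in\ell^2$ we have $2|\langle v,u\rangle|\le\|v-Vv\|$ and
\[
\langle v,e_n\rangle^2=\sum_{i=0}^n\big(\langle v,e_i\rangle^2-\langle Vv,e_i\rangle^2\big)\le2\|v\|\,\|v-Vv\|.
\]
In particular $\Fix T_n=\{p\}$. Let $(z_k)_{k\ge0}$ be bounded with $z_k-T_{n_k}z_k\to0$, and apply these estimates to $Q_s^{-1}(z_k-p)$, where $s$ corresponds to $n_k$. The coordinates of these vectors tend to zero uniformly, and so do those of $z_k-p$. Thus $z_k\rightharpoonup p$, which proves \eqref{Z}.

Both $Q_s$ and $Q_{s+1}$ fix $e_{t_s+1}$, so $U_n\xi_n=\xi_{n+1}$ for all $n$. From $x_{n+1}-p=U_n(\beta_n(x_n-p)+\theta_nu)$ we obtain
\[
\langle x_{n+1}-p,\xi_{n+1}\rangle=\beta_n\langle x_n-p,\xi_n\rangle+\sin(c/4)\,\theta_n\mathbf 1_\Lambda(n).
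\]
By Lemma \ref{lemM}(b), $\limsup_n\|x_n-p\|\ge\sin(c/4)\,\M[\theta_n\mathbf 1_\Lambda(n)]>0$.
\end{proof}

\subsection{The Tikhonov regularization sequence}

\begin{proposition}
Assume that \eqref{beta} holds and \eqref{F} fails. Then there are rotations \eqref{rot} which satisfy \eqref{Z} and $\delta_n(r)\to0$ for all $r>0$, such that \eqref{alg} with $\lambda_n\equiv1$ converges for no starting point.
\end{proposition}

\begin{proof}
Choose $c\in(0,1)$ such that $\M[\Phi_L(n)]\ge5cL$ for infinitely many $L$. We will construct angles $\omega_n\in[c,3\pi/2]$ with $\omega_{n+1}-\omega_n\to0$. Any such angles give $S=\{1\}$, \eqref{Z} and $\delta_n(r)\to0$. Put $\phi_n:=\sum_{j<n}\omega_j$. The numbers $\zeta_n:=e^{-\ii\phi_n}(1-x_n)$ satisfy $\zeta_{n+1}=\beta_n\zeta_n+\theta_ne^{-\ii\phi_n}$. With $\M_N$ extended linearly to complex sequences, this gives
\begin{align}\label{formula}
|x_{N+1}-1|=\big|\M_N[\theta_ne^{\ii\phi_n}]\big|+o(1).
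\end{align}

We first work with one of the above values of $L$, so large that $\ell:=\lfloor\sqrt L\rfloor$ satisfies $4\le\ell\le cL/2$. Put
\[
\Psi(n):=\max_{c\le\omega\le\pi}\Big|\sum_{j=0}^{L-1}\theta_{n+j}e^{\ii j\omega}\Big|.
\]
As the $\theta_n$ are real, the maximum defining $\Phi_L(n)$ is attained in $[0,\pi]$, whence $\Phi_L(n)\le2\Psi(n)+c\,\Theta_L(n)$. It follows that $\M[\Psi(n)-2\Theta_\ell(n)]\ge2cL-2\ell\ge cL$. By subadditivity there is a residue class $\Lambda$ modulo $L$ of positive integers with
\[
\M\big[\mathbf 1_\Lambda(n)\big(\Psi(n)-2\Theta_\ell(n)\big)\big]\ge c.
\]
For $m\in\Lambda$ choose $\alpha_m\in[c,\pi]$ and $\psi_m\in\mathbb R$ with $\sum_{j=0}^{L-1}\theta_{m+j}e^{\ii(\psi_m+j\alpha_m)}=\Psi(m)$. Set $\omega_n:=\pi$ for $n<\min\Lambda$ and, successively for $m\in\Lambda$,
\[
\omega_{m+j}:=\begin{cases}\big(1-\frac j\ell\big)\omega_{m-1}+\frac j\ell\,\alpha_m+\frac{\tau_m}\ell,&0\le j<\ell,\\[2pt]\alpha_m,&\ell\le j<L,\end{cases}
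\]
where $\tau_m\in[0,2\pi)$ is chosen so that $\phi_{m+\ell}\equiv\psi_m+\ell\alpha_m$ modulo $2\pi$. These angles lie in $[c,3\pi/2]$, and consecutive ones differ by at most $3\pi/\ell$. Since $\phi_{m+j}\equiv\psi_m+j\alpha_m$ for $\ell\le j<L$, we have
\[
\sum_{j=0}^{L-1}\theta_{m+j}\cos\phi_{m+j}\ge\Psi(m)-2\Theta_\ell(m)\quad\forall m\in\Lambda.
\]
Applying Lemma \ref{lemM}(c) to each residue class separately, we conclude that
\[
\M[\theta_n\cos\phi_n]=\M\Big[\mathbf 1_\Lambda(n)\sum_{j=0}^{L-1}\theta_{n+j}\cos\phi_{n+j}\Big]\ge c.
\]

As $L$ can be arbitrarily large, for each $k\ge1$ there is a sequence $\omega^{(k)}$ in $[c,3\pi/2]$ whose increments have modulus at most $1/k$ and for which $\limsup_N|\M_N[\theta_ne^{\ii\phi_n}]|\ge c$. The last property survives a change of finitely many angles, since such a change multiplies all but finitely many terms by one constant of modulus $1$.

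We now concatenate these sequences, starting from $N_0:=0$ and $\omega_0:=\pi$. Given $\omega_0,\dots,\omega_{N_{k-1}}$, we join them to $\omega^{(k)}$ by linear interpolation over $k$ steps. We then follow $\omega^{(k)}$ up to an index $N_k$ with $|\M_{N_k}[\theta_ne^{\ii\phi_n}]|\ge c/2$. The resulting increments tend to zero, and \eqref{formula} gives $\limsup_n|x_n-1|\ge c/2$.
\end{proof}

Together with Corollary \ref{cor}, this shows that among the sequences satisfying \eqref{beta}, exactly those with \eqref{F} guarantee convergence for all admissible relaxation parameters and all families with $S\ne\emptyset$, \eqref{Z} and $\delta_n(r)\to0$.

\subsection{The asymptotic condition}

\begin{proposition}
Let $(T_n)_{n\ge0}$ be nonexpansive with $S\ne\emptyset$ and $\delta_n(r)\to0$ for all $r>0$, and suppose that \eqref{Zw} fails. Then there is a sequence $(\beta_n)_{n\ge0}$ with \eqref{beta} and $\sum_n|\beta_{n+1}-\beta_n|<+\infty$ such that \eqref{alg} does not converge strongly to $\bar x=\PP_S(0)$ for any $x_0\in\HH$ and any $(\lambda_n)_{n\ge0}\subseteq(0,1]$.
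\end{proposition}

\begin{proof}
Let $z_k\rightharpoonup z$, $z_k-T_{n_k}z_k\to0$ and $\langle\bar x,z-\bar x\rangle<0$. Then $z_k-T_{n_k+j}z_k\to0$ for each fixed $j\ge0$. After passing to a subsequence, we may assume that the sets $I_k:=\{n_k,\dots,n_k+2^k-1\}$, for $k\ge1$, are disjoint and that $\sum_{n\in I_k}\|z_k-T_nz_k\|\le1/k$. Put $\theta_n:=2^{-k}$ for $n\in I_k$ and $\theta_n:=0$ for all other $n$. Then $\beta_n=1-\theta_n$ satisfies \eqref{beta} and has summable differences.

We square the inequality $\|x_{n+1}-z_k\|\le\|x_n-z_k-\theta_nx_n\|+\|z_k-T_nz_k\|$ and sum over $n\in I_k$. As all sequences are bounded, this gives
\[
\|x_{n_k+2^k}-z_k\|^2-\|x_{n_k}-z_k\|^2\le2^{1-k}\sum_{n\in I_k}\langle x_n,z_k-x_n\rangle+O(1/k).
\]
If $x_n\to\bar x$, then in the limit $0\le2\langle\bar x,z-\bar x\rangle$, a contradiction.
\end{proof}

\end{document}
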